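\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\ii{\mathrm{i}}
\def\Mi{\mathcal{M}^{-1}}
\def\cO{\mathcal{O}}
\def\fh{\mathfrak{h}}
\def\bz{\boldsymbol{z}}
\def\bv{\mathbf{v}}
\def\bc{\mathbf{c}}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Determinantal structure of the overlaps for products]{Determinantal structure of the overlaps for products of induced spherical and Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the $k$-point correlation functions weighted by a diagonal or an off-diagonal eigenvector overlap, for any product of independent induced complex Ginibre matrices and their inverses. This class contains all products of induced spherical matrices. At finite $N$ the answer is a sum of $k\times k$ determinants, indexed by the roots of one rational equation. We prove that the bulk, edge and weakly non-unitary limits are those of a single factor whenever an explicit local scale diverges, which permits a growing number of factors. At the origin, with a fixed number $M_0$ of singular factors, the limit is a sum of $M_0$ determinants. In a critical bulk regime, reached with of order $N$ factors, it is a series of determinants.
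\end{abstract}
\maketitle

\section{Introduction}
The overlaps of Chalker and Mehlig \cite{CM} measure how far the eigenvectors of a matrix are from being orthogonal. For the complex Ginibre ensemble, the law of a diagonal overlap was found in \cite{BD,F}. Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ} showed that the $k$-point functions $D_{1,1}^{(N,k)}$ and $D_{1,2}^{(N,k)}$, weighted by a diagonal and an off-diagonal overlap, are determinants. Noda extended this to the induced Ginibre ensemble \cite{N1} and, using the approach of Dubach \cite{D}, to the induced spherical ensemble \cite{N2}. The main theorem of \cite{N2} gives the limits of both functions in the bulk, at the edge, in the weakly non-unitary regime and at the singular origin.

These determinantal formulas all start from one fact: given the spectrum, the mean overlap is a product over the eigenvalues. The fact does not persist for products of random matrices, although their eigenvalues remain determinantal \cite{AB,ARRS}. For Ginibre products, Burda, Spisak and Vivo \cite{BSV} computed $D_{1,1}^{(N,1)}$ in examples with $N\le3$. Macroscopic one- and two-point formulas for bi-unitarily invariant matrices were derived by free probability and diagrammatic methods in \cite{BNST,NT}. In other directions, Osman \cite{O} proved universality of the law of one eigenvalue and its diagonal overlap for matrices with independent entries, and Chen, Xiao and Ryu \cite{CXR} used replicas to compute mean overlaps in the bulk and near the origin in ten symmetry classes.

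In this paper we extend the main theorem of \cite{N2} from one induced spherical matrix to arbitrary products, for both overlaps and every $k$. The number of factors and all parameters may depend on $N$. Even for one factor, the result is not tied to the three parameter scalings of \cite{N2}. We also treat a fifth regime, which has no counterpart for one factor. For the eigenvalues, this critical regime was found by Liu and Wang \cite{LW}.

We use the Schur recursion of \cite{CM,BD}, in the generalized Schur form as in \cite{BSV}, and the tridiagonal moment matrix of \cite{ATTZ,N1,N2}. The main new step is to follow the left eigenvectors of all cyclic shifts of the product at once. Each eigenvalue then contributes a transfer matrix. After averaging, these matrices have common eigenvectors, indexed by the roots of $R(u)=s$, where $R$ is the ratio of consecutive moments of the eigenvalue weight and $s$ is $|z_1|^2$ or $z_1\bar z_2$. For the Ginibre and spherical ensembles $R$ has degree one, which accounts for their product formulas. For the asymptotics we rewrite the sum in a form that does not involve the roots, so that neither their number nor their collisions matter.

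\subsubsection*{Organisation of the paper}
Section~\ref{S2} describes the model, the regimes and the mean overlap given the spectrum. The main results are in Section~\ref{S3}. The finite $N$ formulas are proved in Section~\ref{S4} and the limits in Section~\ref{S5}. Section~\ref{S6} lists open questions.

\section{Preliminaries}\label{S2}
\subsection{Products of induced spherical and Ginibre matrices}
Let $N\ge2$ and $dA(z)=d^2z/\pi$. Let $\mathbf G_1,\dots,\mathbf G_M$ be independent complex $N\times N$ matrices with densities proportional to $|\det\mathbf G_i|^{2\nu_i}e^{-\tr\mathbf G_i\mathbf G_i^*}$, where $\nu_i\ge0$. We study
\begin{equation}\label{model}
\mathbf X=\mathbf G_1^{\epsilon_1}\cdots\mathbf G_M^{\epsilon_M},\qquad \epsilon_i\in\{1,-1\}.
\end{equation}
If $\mathbf X=\mathbf G_1^{-1}\mathbf G_2$ with $\nu_1=n-N$ and $\nu_2=L$, integrating out $\mathbf G_1$ gives a density proportional to $|\det\mathbf X|^{2L}\det(1+\mathbf{XX}^*)^{-n-N-L}$. This is the induced spherical ensemble. Thus \eqref{model} includes all products of independent induced spherical matrices.

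The order of the factors does not affect the law of $\mathbf X$ \cite{IK}. Indeed, a bi-unitarily invariant matrix has the law of its adjoint, so two independent ones satisfy $\mathbf{YZ}\sim\mathbf Z^*\mathbf Y^*\sim\mathbf{ZY}$.

Put $h=\prod_ih_i$ and $R=\prod_iR_i$, where
\[
\bigl(h_i(v),R_i(v)\bigr)=\begin{cases}\bigl(\Gamma(v+\nu_i),\ v+\nu_i\bigr),&\epsilon_i=1,\\
\bigl(\Gamma(N+1+\nu_i-v),\ (N+\nu_i-v)^{-1}\bigr),&\epsilon_i=-1.\end{cases}
\]
Then $R(v)=h(v+1)/h(v)$. Let $I\supset(0,N)$ be the largest open interval on which all $R_i$ are positive and finite. The function $R$ increases from $0$ to $\infty$ on $I$. Write
\[
\Mi[g](x)=\frac1{2\pi\ii}\int_{v_0+\ii\R}g(v)x^{-v}dv\quad(v_0\in I),\qquad R[v,u]=\frac{R(v)-R(u)}{v-u},
\]
and define
\begin{equation}\label{wV}
w=\Mi[h],\qquad V_u=\Mi\bigl[h\,R[\,\cdot\,,u]\bigr].
\end{equation}
The eigenvalues $\bz_{(N)}=(z_1,\dots,z_N)$, in random order, have density
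\begin{equation}\label{jpdf}
\frac{|\Delta(\bz_{(N)})|^2}{N!\prod_{a=1}^Nh(a)}\prod_{j=1}^Nw(x_j),\qquad x_j=|z_j|^2,
\end{equation}
where $\Delta$ is the Vandermonde determinant; see \cite{ARRS} and Section~\ref{S41}. Their correlation functions are
\begin{equation}\label{K}
\mathbf R_{N,k}=\prod_{j=1}^kw(x_j)\,\det\bigl[K(z_i\bar z_j)\bigr]_{i,j=1}^k,\qquad K(x)=\sum_{a=1}^N\frac{x^{a-1}}{h(a)}.
\end{equation}

We let $M$, $\epsilon_i$, $\nu_i$ and a point $p\in\C\setminus\{0\}$ depend on $N$. Except in regime (IV), define $\ell\in I$ by $R(\ell)=|p|^2$. Set
\[
\delta_i=\begin{cases}\ell+\nu_i,&\epsilon_i=1,\\N+\nu_i-\ell,&\epsilon_i=-1,\end{cases}\qquad \sigma=\Bigl(\sum_{i=1}^M\frac1{\delta_i}\Bigr)^{-1/2}.
\]
In the first three regimes we assume that, as $N\to\infty$,
\begin{equation}\label{gauss}
\sigma\to\infty,\qquad A_N:=-\frac\ell\sigma\to A,\qquad B_N:=\frac{N-\ell}\sigma\to B,\qquad -\infty\le A<B\le\infty.
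\end{equation}
\begin{description}
\item[(I) Strongly non-unitary regime, bulk] Both $A$ and $B$ are infinite.
\item[(II) Strongly non-unitary regime, edge] Exactly one of $A,B$ is finite.
\item[(III) Weakly non-unitary regime] Both $A$ and $B$ are finite.
\item[(IV) Singular origin regime] For a fixed $M_0\ge1$, the factors $i\le M_0$ have $\epsilon_i=1$ and fixed $\nu_i$. We put $\ell=1$ and $|p|^2=\prod_{i>M_0}R_i(1)$, and assume $\sum_{i>M_0}1/\delta_i\to0$.
\item[(V) Critical regime] We have $\ell\in\Z$, $\ell\to\infty$, $N-\ell\to\infty$ and $\sigma^{-2}\to\gamma\in(0,\infty)$.
\end{description}

For example, take $M'$ induced spherical factors with $L=aN$ and $n=(b+1)N$, where $a,b>0$. Then $\sigma^2$ has order $N/M'$ for $0\le\ell\le N$. If $M'=o(N)$, we are in (I) when $\ell/N$ has a limit in $(0,1)$, and in (II) when $\ell=0$ or $\ell=N$. If $M'/N$ has a positive finite limit, (V) takes the place of (I). The choice $n=M'N^2/\rho^2$, $L=n-N$, $p=1$ gives (III) with $B=-A=\rho/\sqrt2$, for any sequence $M'$.

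\subsection{Overlaps for the product}
Let $P_j$ be the spectral projector of $\mathbf X$ at $z_j$. The overlaps are $\cO_{i,j}=\tr(P_iP_j^*)$. For $m\in\{1,2\}$ and $m\le k\le N$ we study
\[
D_{1,m}^{(N,k)}(\bz_{(k)})=\mathbf R_{N,k}(\bz_{(k)})\,\E[\cO_{1,m}\mid z_1,\dots,z_k].
\]
We shall see that this function has a continuous version on $(\C\setminus\{0\})^k$, and we always use that version. To treat both values of $m$ together, put
\begin{gather*}
s=z_1\bar z_m,\qquad \varpi_{ij}=(z_i-z_1)(\bar z_j-\bar z_m),\qquad
\Pi_k=\prod_{\substack{i\le k\\ i\ne1}}(z_i-z_1)\prod_{\substack{j\le k\\ j\ne m}}(\bar z_j-\bar z_m),\\
\omega_u(z)=(z-z_1)(\bar z-\bar z_m)\,w(|z|^2)+V_u(|z|^2).
\end{gather*}
Call a configuration \emph{generic} if its points are distinct and nonzero, $s$ is not a critical value of $R$, and $s\notin\{R(0),R(1),\dots,R(N),R(\infty)\}$.

\begin{prop}\label{quenched}
For $m=1,2$ and generic $\bz_{(N)}$,
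\begin{equation}\label{Q}
\E[\cO_{1,m}\mid\bz_{(N)}]=\frac1{\Pi_N}\sum_{u\in\C:\,R(u)=s}\frac1{R'(u)}\prod_{j=1}^N\frac{\omega_u(z_j)}{w(x_j)}.
\end{equation}
\end{prop}

A product of $M'$ induced spherical matrices gives $M'$ terms. For $M'=1$,
\[
\frac{V_u(x)}{w(x)}=\frac{(1+s)(1+x)}{n+L},\qquad R'(u)=\frac{(1+s)^2}{n+L},
\]
and we recover the expectations in \cite[Propositions 2.1 and 2.2]{N2}, with one correction. The off-diagonal formula printed there lacks the factor $(1+x_1)(1+x_2)$, which is forced by $\cO_{1,1}+\cO_{1,2}=1$ when $N=2$.

\section{Main results}\label{S3}
Besides $K$, the finite $N$ formula involves the polynomial
\begin{equation}\label{J}
J_u(x)=\frac{s}{u\,h(1)}+\sum_{a=1}^{N-1}\frac{R(a)-s}{a-u}\,\frac{x^a}{h(a+1)}+\frac{x^N}{(N-u)h(N)}.
\end{equation}

\begin{thm}\label{finite}
Let $q(u)=u(N-u)$. For $m\in\{1,2\}$, $m\le k\le N$ and generic $\bz_{(k)}$,
\begin{equation}\label{F}
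D_{1,m}^{(N,k)}(\bz_{(k)})=-\frac1{s\,\Pi_k^2}\sum_{u:\,R(u)=s}\frac{q(u)}{R'(u)}\prod_{j=1}^k\omega_u(z_j)\,\det\bigl[\varpi_{ij}K(z_i\bar z_j)-J_u(z_i\bar z_j)\bigr]_{i,j=1}^k.
\end{equation}
\end{thm}

\begin{rem}
For two Ginibre factors with $\nu_1=\nu_2=0$ we have $u=\pm\sqrt s$ and $V_u(x)=2\sqrt x\,\mathrm K_1(2\sqrt x)+2u\,\mathrm K_0(2\sqrt x)$, with modified Bessel functions $\mathrm K_0,\mathrm K_1$. For $k=1$ and $N=2,3$, formula \eqref{F} gives equations (39) and (52) of \cite{BSV}.
\end{rem}

In the limits below, $s$, $\varpi_{ij}$ and $\Pi_k$ are formed from $\zeta_1,\dots,\zeta_k$, and each formula is extended by continuity to the points where a denominator vanishes. Write $c_{ij}=\zeta_i+\bar\zeta_j$ and $\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$.

\begin{thm}\label{main}
Fix $m\in\{1,2\}$ and $k\ge m$, and let $N\to\infty$ in the model \eqref{model}.

\smallskip\noindent\textup{\textbf{(I)--(III) (Bulk, edge and weakly non-unitary regimes).}}
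Assume \eqref{gauss}. Let $q(t)=(t-A)(B-t)$, omitting the factors with an infinite endpoint. Let $\kappa_N=|A_NB_N|$, omitting the factors with a finite limit. Put $z_j=pe^{\zeta_j/\sigma}$. Then $\kappa_N^{-1}(|p|/\sigma)^{2k}D_{1,m}^{(N,k)}(\bz_{(k)})$ converges, uniformly on compact subsets of $\C^k$, to
\begin{equation}\label{limit}
-\frac{q(c_{1m})}{\Pi_k^2}\prod_{j=1}^k(1+\varpi_{jj})e^{-|\zeta_j|^2}\,\det\bigl[e^{\zeta_i\bar\zeta_j}\mathcal H_{ij}\bigr]_{i,j=1}^k.
\end{equation}
Here, with $\varphi(c\pm\infty)=0$,
\[
\mathcal H_{ij}=(\varpi_{ij}-1)\int_A^B\varphi(c_{ij}-\tau)\,d\tau-\frac{\varphi(c_{ij}-A)}{c_{1m}-A}-\frac{\varphi(c_{ij}-B)}{B-c_{1m}}.
\]

\smallskip
In regimes \textup{(IV)} and \textup{(V)} put $z_j=p\zeta_j$. Then $\kappa_N^{-1}|p|^{2k}D_{1,m}^{(N,k)}(\bz_{(k)})$ converges, uniformly on compact subsets of $(\C\setminus\{0\})^k$, to the right side of \eqref{F} at $(\zeta_1,\dots,\zeta_k)$, formed from the following data. The functions $w$ and $V_u$ are again given by \eqref{wV}, with $v_0=1$.

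\smallskip\noindent\textup{\textbf{(IV) (Singular origin regime).}} Here $\kappa_N=N-1$, $q(u)=u$, and
\begin{gather*}
h(v)=\prod_{i\le M_0}\Gamma(v+\nu_i),\qquad R(v)=\prod_{i\le M_0}(v+\nu_i),\\
K(x)=\sum_{a\ge1}\frac{x^{a-1}}{h(a)},\qquad J_u(x)=\frac s{u\,h(1)}+\sum_{a\ge1}\frac{R[a,u]\,x^a}{h(a+1)}.
\end{gather*}

\noindent\textup{\textbf{(V) (Critical regime).}} Here $\kappa_N=\ell(N-\ell)$, $q(u)=1$, and
\[
h(v)=e^{\gamma v(v-1)/2},\quad R(v)=e^{\gamma v},\quad K(x)=\sum_{a\in\Z}\frac{x^{a-1}}{h(a)},\quad J_u(x)=\sum_{a\in\Z}\frac{R[a,u]\,x^a}{h(a+1)}.
\]
The sum in \eqref{F} runs over $u\in\gamma^{-1}(\log s+2\pi\ii\Z)$ and converges absolutely.
\end{thm}

\begin{rem}[Universality]
The limit \eqref{limit} depends on the factors only through $A$ and $B$. The four cases of the main theorem of \cite{N2} are instances of (I)--(IV) with one spherical factor. Taking the Schur complement of the entry $(1,m)$ reduces the size of the determinant to $k-1$, as in \cite{ATTZ,N2}. By uniformity, $pe^{\zeta/\sigma}$ may be replaced by $p(1+\zeta/\sigma)$. In (IV), unlike \cite{N2}, we exclude $\zeta_j=0$. Already for one factor with $0<L<1$ the limit is unbounded there, being of order $|\zeta_1|^{2L-2}$ when $k=1$.
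\end{rem}

Let $\mathfrak D$ denote the limit in Theorem~\ref{main}. In (I)--(III) put
\[
\mathfrak R=\prod_{j=1}^ke^{-|\zeta_j|^2}\det\Bigl[e^{\zeta_i\bar\zeta_j}\int_A^B\varphi(c_{ij}-\tau)\,d\tau\Bigr]_{i,j=1}^k.
\]
In (IV) and (V), let $\mathfrak R$ be the correlation function \eqref{K} formed from the limiting data.

\begin{cor}\label{cor}
In each of the five regimes, $\kappa_N^{-1}\E[\cO_{1,m}\mid z_1,\dots,z_k]\to\mathfrak D/\mathfrak R$, locally uniformly where $\mathfrak R\ne0$. In particular, in regime \textup{(I)},
\[
\E[\cO_{1,1}\mid z_1=p]\sim\ell(N-\ell)\sum_{i=1}^M\frac1{\delta_i}.
\]
\end{cor}

\section{Finite $N$ analysis: Proofs of Proposition~\ref{quenched} and Theorem~\ref{finite}}\label{S4}
\subsection{Transfer matrices}\label{S41}
Reorder the factors so that the inverses come first. The generalized Schur decomposition is $\mathbf G_i^{\epsilon_i}=U_iT_iU_{i+1}^*$, with $T_i$ upper triangular, $U_i$ unitary and $U_{M+1}=U_1$. With $d_{i,j}=(T_i)_{jj}$ we have $z_j=\prod_id_{i,j}$. By \cite[Section 2, (8)]{ARRS}, the Jacobian with respect to the $U_i$ and the entries of the $T_i^{\epsilon_i}$ is proportional to
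\[
|\Delta(\bz_{(N)})|^2\prod_i|\det T_i^{\epsilon_i}|^{(1-\epsilon_i)(N-1)}.
\]
Hence the entries of the $T_i^{\epsilon_i}$ above the diagonal are independent standard complex Gaussians, independent of the $d_{i,j}$. The $d_{i,j}$ have joint density proportional to $|\Delta(\bz_{(N)})|^2\prod_{i,j}\Mi[h_i](|d_{i,j}|^2)$, since $\Mi[h_i](x)$ is $x^{\nu_i}e^{-x}$ or $x^{-N-1-\nu_i}e^{-1/x}$.

Mellin transforms multiply under multiplicative convolution, which gives \eqref{jpdf}. Moreover, given $\bz_{(N)}$, the vectors $(d_{i,j})_{i\le M}$ are independent for different $j$, and for $S\subset\{1,\dots,M\}$,
\begin{equation}\label{rule}
w(x_j)\,\E\Bigl[\prod_{i\in S}|d_{i,j}|^2\Bigm|\bz_{(N)}\Bigr]=w_S(x_j),\qquad w_S:=\Mi\Bigl[h\prod_{i\in S}R_i\Bigr].
\end{equation}
Thus averaging replaces $|d_{i,j}|^2$ by the Mellin multiplier $R_i(v)$. In particular $\Mi[hR](x)=xw(x)$.

Extend $T_i,\epsilon_i,R_i$ periodically in $i$, and put $e_i=R_1\cdots R_{i-1}$. The divided difference $R_r[v,u]$ equals $1$ if $\epsilon_r=1$, and $R_r(v)R_r(u)$ if $\epsilon_r=-1$. By telescoping,
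\begin{equation}\label{tele}
\sum_{r=i}^{i+M-1}e_r(u)R_r[v,u]R_{r+1}(v)\cdots R_{i+M-1}(v)=e_i(u)R[v,u].
\end{equation}
The case $i=1$ shows that $V_u$ is a linear combination of the $w_S$.

For $1\le i\le M$ there is also a constant $C_i$, depending on $s$, such that
\begin{equation}\label{pf}
\frac{e_i(v)}{R(v)-s}=C_i+\sum_{u:\,R(u)=s}\frac{e_i(u)}{R'(u)(v-u)}.
\end{equation}
Indeed, the zeros of the $R_r$ lie in $(-\infty,0]$ and their poles in $[N,\infty)$, so the left side is regular at the poles of $R$. It is bounded at infinity, because our ordering gives $e_i=O(1+|R|)$ there, and $s\neq R(\infty)$.

\begin{proof}[Proof of Proposition~\ref{quenched}]
All expectations are conditional on $\bz_{(N)}$. Let the row vectors $a^{(1)},b^{(1)}$ be the left eigenvectors of $T_1\cdots T_M$ for $z_1,z_m$, with $a_1^{(1)}=b_m^{(1)}=1$. Put
\[
a^{(i+1)}=a^{(i)}T_i,\qquad b^{(i+1)}=b^{(i)}T_i,\qquad \Sigma_i(j)=\sum_{c\le j}a_c^{(i)}\overline{b_c^{(i)}}.
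\]
Then $a^{(i+M)}=z_1a^{(i)}$ and $\Sigma_{i+M}(j)=s\Sigma_i(j)$. The right eigenvectors for $z_1$ and $z_2$ are $(1,0,\dots,0)^{\mathsf t}$ and $(-a_2^{(1)},1,0,\dots,0)^{\mathsf t}$. Therefore
\[
\cO_{1,m}=Y_m\Sigma_1(N),\qquad Y_1=1,\quad Y_2=-\overline{a_2^{(1)}}.
\]

\emph{Step 1: adding a column.} For $j\ge2$ we have $a_j^{(r+1)}=d_{r,j}a_j^{(r)}+\xi_r$, where
\[
\xi_r=\sum_{c<j}a_c^{(r)}(T_r)_{cj}\quad(\epsilon_r=1),\qquad \xi_r=-d_{r,j}\sum_{c<j}a_c^{(r+1)}(T_r^{-1})_{cj}\quad(\epsilon_r=-1).
\]
Iterating over one period gives
\begin{equation}\label{period}
(z_1-z_j)a_j^{(i)}=\sum_{r=i}^{i+M-1}\xi_r\,d_{r+1,j}\cdots d_{i+M-1,j}.
\end{equation}
For $j>m$ the same holds for $b$, with $z_m$ and the corresponding variables $\xi_r'$. By induction, $Y_m\Sigma_i(j)$ is a polynomial in the Gaussian entries, the diagonal entries and their conjugates, of degree at most three in each diagonal entry. It is integrable, since $h_i$ is finite on $[\frac12,\frac52]$.

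Let $j>m$, and condition on all diagonal entries and on the first $j-1$ columns. The pairs $(\xi_r,\xi'_r)$ within one period are independent and centred. The mean of $\xi_r\overline{\xi_r'}$ is $\Sigma_r(j-1)$ if $\epsilon_r=1$, and $|d_{r,j}|^2\Sigma_{r+1}(j-1)$ if $\epsilon_r=-1$. Multiply \eqref{period} by the conjugate of its analogue for $b$, and average over the whole of column $j$. We obtain
\[
\E[\Sigma(j)\mid\text{first }j-1\text{ columns}]=\mathsf T_j\Sigma(j-1).
\]
Here $\mathsf T_j$ is a linear map on the space of sequences with $\Sigma_{i+M}=s\Sigma_i$, and it depends only on $z_1,z_m,z_j$.

If $R(u)=s$, the sequence $e(u)=(e_i(u))_i$ lies in this space. By \eqref{rule}, the $i$-th entry of $\varpi_{jj}w(x_j)(\mathsf T_j-1)e(u)$ has the left side of \eqref{tele} as its Mellin multiplier. So it equals $e_i(u)V_u(x_j)$, that is,
\begin{equation}\label{eig}
\mathsf T_je(u)=\frac{\omega_u(z_j)}{\varpi_{jj}w(x_j)}\,e(u).
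\end{equation}

\emph{Step 2: the initial vector.} We claim that for $1\le i\le M$,
\begin{equation}\label{init}
\Pi_m\prod_{j\le m}w(x_j)\;\E[Y_m\Sigma_i(m)]=\sum_{u:\,R(u)=s}\frac{e_i(u)}{R'(u)}\prod_{j\le m}V_u(x_j).
\end{equation}
For $m=1$ the left side is $\Mi[he_i](x_1)$. Multiply \eqref{pf} by $h(v)(R(v)-s)$ and invert the Mellin transform. The constant contributes $C_i(x_1-s)w(x_1)=0$, and \eqref{init} follows.

For $m=2$ we have $b_1^{(i)}=0$ and $b_2^{(i)}=d_{1,2}\cdots d_{i-1,2}$. Take $j=2$ in \eqref{period} and put $\Xi_r=\xi_rd_{r+1,2}\cdots d_{M,2}$. Since $\xi_{r+M}=z_1\xi_r$ and $z_1/z_2=s/x_2$,
\[
\Pi_2Y_2\Sigma_i(2)=|b_2^{(i)}|^2\Bigl(\sum_{r=1}^M\overline{\Xi_r}\Bigr)\Bigl(\sum_{r=i}^M\Xi_r+\frac s{x_2}\sum_{r<i}\Xi_r\Bigr).
\]
Given the diagonal entries, the $\xi_r$ are independent and centred. The variance of $\xi_r$ is $|d_{1,1}\cdots d_{r-1,1}|^2$, multiplied by $|d_{r,1}d_{r,2}|^2$ if $\epsilon_r=-1$. Apply \eqref{rule} with the variable $v$ for $x_1$ and $v'$ for $x_2$. With $Q_r=e_r(v)/e_r(v')$ we have
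\[
\frac{e_r(v)R_r[v,v']}{e_{r+1}(v')}=\frac{Q_{r+1}-Q_r}{v-v'}.
\]
So the multiplier of the left side of \eqref{init} is
\begin{multline*}
\frac{e_i(v')}{v-v'}\Bigl(R(v')\sum_{r=i}^M(Q_{r+1}-Q_r)+s\sum_{r<i}(Q_{r+1}-Q_r)\Bigr)\\
=\frac{e_i(v')(R(v)-s)-e_i(v)(R(v')-s)}{v-v'}=\sum_{u:\,R(u)=s}\frac{e_i(u)}{R'(u)}R[v,u]R[v',u],
\end{multline*}
where the last step is \eqref{pf}. This proves \eqref{init}.

Finally, $Y_m$ depends only on the first $m$ columns, so $\E[\cO_{1,m}]$ is the first entry of $\mathsf T_N\cdots\mathsf T_{m+1}\E[Y_m\Sigma(m)]$. We have $\omega_u(z_j)=V_u(x_j)$ for $j\le m$ and $\Pi_N=\Pi_m\prod_{j>m}\varpi_{jj}$. Thus \eqref{eig} and \eqref{init} give \eqref{Q}.
\end{proof}

Let $\Delta_{\hat\jmath}$ be the Vandermonde determinant with $z_j$ omitted. Then
\begin{equation}\label{vdm}
|\Delta(\bz_{(N)})|^2/\Pi_N=(-1)^{m-1}\Delta_{\hat1}\overline{\Delta_{\hat m}}.
\end{equation}

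\begin{rem}\label{reg}
The entries of $\varpi_{jj}w(x_j)(\mathsf T_j-1)$ are linear combinations of the $w_S(x_j)$, with coefficients polynomial in $s$. The left side of \eqref{init} has the same form in each of $x_1,\dots,x_m$. We multiply by \eqref{vdm} and integrate over $z_{k+1},\dots,z_N$. The integrals converge, because the Mellin transform of $w_S$ is finite on $[1,N-1]$ and that of $w$ on $[1,N]$. Hence $D_{1,m}^{(N,k)}$ is a polynomial in $z_j$, $\bar z_j$ and $w_S(x_j)$, $j\le k$. By Stirling's formula, each $w_S$ is holomorphic in $|\arg x|<\pi/2$.
\end{rem}

\subsection{Moment method}
Put $\alpha=z_1$ and $\beta=\bar z_m$. If $R(u)=s$, the matrix $\mathsf M_{ab}=\int z^{a-1}\bar z^{b-1}\omega_u\,dA$, $1\le a,b\le N-1$, is tridiagonal, with
\begin{equation}\label{mom}
\begin{gathered}
\mathsf M_{aa}=h(a+1)+sh(a)+\frac{h(a+1)-sh(a)}{a-u},\\
\mathsf M_{a,a+1}=-\beta h(a+1),\qquad \mathsf M_{a+1,a}=-\alpha h(a+1).
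\end{gathered}
\end{equation}
In the next lemma $s$ is fixed, and $u$ is a free variable in \eqref{J} and \eqref{mom}. Let $\bv_n(z)=(1,z,\dots,z^{n-1})^{\mathsf t}$ and $H_{ij}=\varpi_{ij}K(z_i\bar z_j)-J_u(z_i\bar z_j)$, and put
\[
\mathsf D(u)=(-1)^{k-1}\det\begin{pmatrix}\mathsf M&(\bv_{N-1}(z_i))_{i\le k,\,i\ne1}\\(\bv_{N-1}(\bar z_j)^{\mathsf t})_{j\le k,\,j\ne m}&0\end{pmatrix}.
\]

\begin{lem}\label{tri}
As rational functions of $u$,
\[
(-1)^{m-1}\mathsf D(u)=-\frac{u(N-u)}{s\,\Pi_k^2}\prod_{a=1}^Nh(a)\;\det[H_{ij}]_{i,j=1}^k.
\]
In particular $u(N-u)\det H$ is bounded as $u\to\infty$.
\end{lem}

\begin{proof}
Let $\Lambda=\operatorname{diag}(a-u)_{a=1}^{N-1}$ and $\mathsf G=\operatorname{diag}(g_a)_{a=1}^N$, with $g_a=h(a)(a-u)(a-1-u)$. Let $\mathsf B_\alpha$ be the $(N-1)\times N$ matrix with $-\alpha$ at $(a,a)$, $1$ at $(a,a+1)$ and zeros elsewhere. Comparing entries gives
\[
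\Lambda\mathsf M\Lambda=\mathsf B_\alpha\mathsf G\mathsf B_\beta^{\mathsf t}.
\]
Regrouping \eqref{J} gives
\begin{equation}\label{J2}
J_u(x)=\sum_{a=1}^N\frac{x^{a-1}}{h(a)}\Bigl(\frac x{a-u}-\frac s{a-1-u}\Bigr),\qquad\text{so}\qquad \mathcal G:=\sum_{a=1}^N\frac{s^{a-1}}{g_a}=-\frac{J_u(s)}s.
\end{equation}
By the Cauchy--Binet formula, $\det(\Lambda\mathsf M\Lambda)=\mathcal G\prod_ag_a$. Hence
\begin{equation}\label{detM}
\det\mathsf M=\frac{u(N-u)}sJ_u(s)\prod_{a=1}^Nh(a).
\end{equation}
The function $\mathcal G$ has a pole at $u=0$, so it is not identically zero, and we may assume $\mathcal G\neq0$. Then
\begin{equation}\label{inv}
\mathsf B_\beta^{\mathsf t}(\mathsf B_\alpha\mathsf G\mathsf B_\beta^{\mathsf t})^{-1}\mathsf B_\alpha=\mathsf G^{-1}-\mathcal G^{-1}\mathsf G^{-1}\bv_N(\alpha)\bv_N(\beta)^{\mathsf t}\mathsf G^{-1}.
\end{equation}
Indeed, both sides annihilate $\bv_N(\alpha)$ and send $\mathsf G\mathsf B_\beta^{\mathsf t}$ to $\mathsf B_\beta^{\mathsf t}$, and these columns span $\C^N$.

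Apply $z\partial_z+1-u$ to $\bv_{N-1}(z)=\mathsf B_\alpha\bv_N(z)/(z-\alpha)$. This gives $\Lambda\bv_{N-1}(z)=\mathsf B_\alpha\bc_\alpha(z)/(z-\alpha)^2$, where
\[
\bc_\alpha(z)_a=z^{a-1}\bigl(z(a-1-u)-\alpha(a-u)\bigr).
\]
By \eqref{J2},
\begin{gather*}
\bv_N(\beta)^{\mathsf t}\mathsf G^{-1}\bc_\alpha(z)=J_u(z\beta)/\beta,\qquad \bc_\beta(y)^{\mathsf t}\mathsf G^{-1}\bv_N(\alpha)=J_u(\alpha y)/\alpha,\\
\bc_\beta(y)^{\mathsf t}\mathsf G^{-1}\bc_\alpha(z)=(z-\alpha)(y-\beta)K(zy)-J_u(zy).
\end{gather*}
With \eqref{inv} it follows that, for $i\ne1$ and $j\ne m$,
\[
\mathcal K_{ij}:=\bv_{N-1}(\bar z_j)^{\mathsf t}\mathsf M^{-1}\bv_{N-1}(z_i)=\varpi_{ij}^{-2}\Bigl(H_{ij}-\frac{H_{im}H_{1j}}{H_{1m}}\Bigr).
\]
Since $H_{1m}=-J_u(s)$, Schur complements give $\det H=(-1)^mJ_u(s)\Pi_k^2\det\mathcal K$ and $\mathsf D=\det\mathsf M\det\mathcal K$. Now use \eqref{detM}. The last assertion holds because $\mathsf M$ is bounded as $u\to\infty$.
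\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
By \eqref{jpdf}, \eqref{Q} and \eqref{vdm},
\[
D_{1,m}^{(N,k)}=\frac{(-1)^{m-1}}{\prod_ah(a)}\sum_{u:\,R(u)=s}\frac{\prod_{j\le k}\omega_u(z_j)}{R'(u)}\cdot\frac1{(N-k)!}\int\Delta_{\hat1}\overline{\Delta_{\hat m}}\prod_{j>k}\omega_u(z_j)\,dA(z_j).
\]
Expand both Vandermonde determinants along their $k-1$ fixed variables, and apply Andr\'eief's identity to the remaining minors. The integral divided by $(N-k)!$ becomes the Laplace expansion of $\mathsf D(u)$. This is the bordered form of Andr\'eief's identity, see \cite{KG}. Lemma~\ref{tri} now gives \eqref{F}.
\end{proof}

\section{Proof of main results}\label{S5}
\subsection{Local coordinates and removal of the roots}
Let $\theta=\sigma$ in (I)--(III), and $\theta=1$ in (IV) and (V). In this section we use, in all regimes,
\[
z_j=pe^{\zeta_j/\theta},\quad u=\ell+\theta t,\quad A_N=-\frac\ell\theta,\quad B_N=\frac{N-\ell}\theta,\quad \Theta=\frac{|p|^2}{\theta^2}.
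\]
Thus in (IV) and (V) the variables of the theorem are the $e^{\zeta_j}$. In every regime, $\kappa_N$ is the product of those of $|A_N|,|B_N|$ that diverge. Put $\tilde\varpi_{ij}=\varpi_{ij}/\Theta$, $\tilde\Pi_k=\Pi_k/\Theta^{k-1}$, $\eta_a=(a-\ell)/\theta$, and
\[
\fh(y)=\frac{h(\ell+y)}{h(\ell)|p|^{2y}},\qquad f(\tau)=\theta\,\frac{R(\ell+\theta\tau)-s}{|p|^2},\qquad E_c(\tau)=\frac{e^{c\tau}}{\fh(\theta\tau)}.
\]
Let $\mu_c$ be the measure $\fh(\theta\tau)e^{-c\tau}d\tau/(2\pi\ii)$ on $\ii\R$. Let $\lambda_c$ have mass $E_c(\eta_{a+1})/\theta$ at $\eta_a$, for $1\le a\le N-1$. For a measure $\chi$ write $S_\chi(t)=\int\frac{f(\tau)}{\tau-t}\chi(d\tau)$, and define
\begin{gather*}
\tilde\omega_j=\tilde\varpi_{jj}\int d\mu_{c_{jj}}+S_{\mu_{c_{jj}}}(t),\qquad \tilde K(c)=\frac1\theta\sum_{a=1}^NE_c(\eta_a),\\
\tilde J(c)=\frac{e^{c_{1m}/\theta}E_c(\eta_1)}{t-A_N}+S_{\lambda_c}(t)+\frac{e^{c/\theta}E_c(\eta_N)}{B_N-t}.
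\end{gather*}
At a zero $t$ of $f$, and for $x=|p|^2e^{c/\theta}$, we have $R'(u)=\Theta f'(t)$ and
\[
\omega_u(z_j)=\Theta\theta h(\ell)x_j^{-\ell}\tilde\omega_j,\qquad K(x)=\frac{\theta x^{\ell-1}}{h(\ell)}\tilde K(c),\qquad J_u(x)=\frac{\Theta\theta x^{\ell-1}}{h(\ell)}\tilde J(c).
\]
Here $x^{\ell-1}=|p|^{2\ell-2}e^{(\ell-1)c/\theta}$, which for $c=c_{ij}$ splits into a row factor and a column factor. So \eqref{F} becomes
\begin{equation}\label{scaled}
\tilde\Pi_k^2\,\frac{\Theta^k}{\kappa_N}D_{1,m}^{(N,k)}=-e^{-(c_{1m}+\sum_jc_{jj})/\theta}\sum_{t:\,f(t)=0}\frac{\Phi_N(t)}{f'(t)},
\end{equation}
where
\[
\Phi_N(t)=\frac{(t-A_N)(B_N-t)}{\kappa_N}\prod_{j=1}^k\tilde\omega_j\,\det\bigl[\tilde\varpi_{ij}\tilde K(c_{ij})-\tilde J(c_{ij})\bigr].
\]

Expand the product and the determinant. Each of the two boundary terms of $\tilde J(c_{ij})$ is a matrix of rank one, so it occurs at most once, and its denominator cancels. Also $\tilde\varpi_{11}=0$. Hence $\Phi_N$ is a sum, of length depending only on $k$, of terms
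\begin{equation}\label{term}
P(t)\,S_{\chi_1}(t)\cdots S_{\chi_n}(t),\qquad 1\le n\le2k.
\end{equation}
Each $\chi_i$ is one of the measures $\mu_c,\lambda_c$. The polynomial $P$ is $(t-A_N)(B_N-t)/\kappa_N$, with a linear factor deleted for each boundary term used. Up to sign, it is multiplied by some of the numbers $\tilde\varpi_{ij}$, $\int d\mu_{c_{jj}}$, $\tilde K(c_{ij})$, and by the numerators of those boundary terms.

Define
\[
[P;\tau_1,\dots,\tau_n]=\sum_{j=1}^nP(\tau_j)\prod_{i\ne j}\frac{f(\tau_i)}{\tau_i-\tau_j}.
\]
This is an alternating function divided by $\Delta(\tau_1,\dots,\tau_n)$, so it is holomorphic away from the poles of $f$. For a sum $\Phi$ of terms \eqref{term}, let $\mathcal L(\Phi)$ be the sum of the corresponding integrals $\int[P;\tau_1,\dots,\tau_n]\prod_i\chi_i(d\tau_i)$. The \emph{formal expansion} of $\Phi$ is the Laurent series obtained by substituting $-\sum_{j\ge0}t^{-j-1}\int\tau^jf\,d\chi$ for $S_\chi(t)$.

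\begin{lem}\label{res}
Let $f$ be a rational function with simple zeros and $f(\infty)\neq0$. Let the measures in $\Phi$ have finite absolute moments of all orders, and supports avoiding the poles of $f$. If the formal expansion of $\Phi$ is $O(t^{-2})$, then
\[
\sum_{t:\,f(t)=0}\frac{\Phi(t)}{f'(t)}=\mathcal L(\Phi).
\]
For generic configurations, $\Phi_N$ satisfies these hypotheses.
\end{lem}

\begin{proof}
Take distinct $\tau_i$ that are neither zeros nor poles of $f$, and consider
\begin{equation}\label{integrand}
t\longmapsto\frac{P(t)}{f(t)}\prod_{i=1}^n\frac{f(\tau_i)}{\tau_i-t}.
\end{equation}
Its residues at the $\tau_i$ add up to $-[P;\tau_1,\dots,\tau_n]$. Therefore
\[
\sum_{t:\,f(t)=0}\frac{P(t)}{f'(t)}\prod_i\frac{f(\tau_i)}{\tau_i-t}-[P;\tau_1,\dots,\tau_n]
\]
is the coefficient of $t^{-1}$ of \eqref{integrand} at infinity. By continuity this holds for all $\tau_i$ in the supports, and all terms grow at most polynomially there. Integrate, and add over the terms of $\Phi$. The result is the coefficient of $t^{-1}$ in the formal expansion of $\Phi/f$. It vanishes, since $1/f$ is bounded at infinity.

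For $\Phi_N$, the product of the determinant and $(t-A_N)(B_N-t)$ is $O(1)$ by Lemma~\ref{tri}. Each $\tilde\omega_j$ is $O(1)$, and it is $O(t^{-1})$ if $j\le m$. This settles $m=2$. If $m=1$, then $\int f\,d\mu_{c_{11}}$ is a multiple of $(x_1-s)w(x_1)=0$, so $\tilde\omega_1=O(t^{-2})$.
\end{proof}

\subsection{Estimates uniform in the number of factors}
We now regard $\zeta_j$ and $\bar\zeta_j$ as independent complex variables in the convex domain
\[
\Omega=\{|\operatorname{Im}c_{jj}|<1\text{ for all }j\}\subset\C^{2k}.
\]
All estimates are for large $N$ and are locally uniform in $\Omega$.

Let $\Gamma_\delta(y)=\Gamma(\delta+y)/(\Gamma(\delta)\delta^y)$. The function $\fh_i(y)=h_i(\ell+y)/(h_i(\ell)R_i(\ell)^y)$ equals $\Gamma_{\delta_i}(y)$ if $\epsilon_i=1$, and $\Gamma_{\delta_i}(1-y)$ if $\epsilon_i=-1$. Also $R_i(\ell+y)/R_i(\ell)=(1+\epsilon_iy/\delta_i)^{\epsilon_i}$. For $1+|y|\le\delta_i/2$, Stirling's formula gives
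\begin{equation}\label{stir}
\log\fh_i(y)=\frac{y(y-1)}{2\delta_i}+O\Bigl(\frac{(1+|y|)^3}{\delta_i^2}\Bigr),\qquad \log\frac{R_i(\ell+y)}{R_i(\ell)}=\frac y{\delta_i}+O\Bigl(\frac{|y|^2}{\delta_i^2}\Bigr).
\end{equation}
Let $\delta_*=\min_i\delta_i$. Then $\delta_*\ge\sigma^2$ and $\delta_*\ge\min(\ell,N-\ell)$. So outside (IV) we have $\delta_*/\theta\to\infty$, and also $\fh=\prod_i\fh_i$. We sum \eqref{stir} over $i$, using $\sum_i\delta_i^{-2}\le\sigma^{-2}\delta_*^{-1}$. In (IV) we sum over $i>M_0$ only, and the sums tend to zero. We obtain the following locally uniform limits, the one for $\fh$ in (IV) on $\operatorname{Re}\tau>-1$:
\begin{equation}\label{table}
\begin{array}{c|c|c}
&\lim\fh(\theta\tau)&f_\infty(\tau)=\lim f(\tau)\\\hline
\text{(I)--(III)}&e^{\tau^2/2}&\tau-c_{1m}\\
\text{(IV)}&\prod_{i\le M_0}\Gamma(1+\nu_i+\tau)/\Gamma(1+\nu_i)&\prod_{i\le M_0}(1+\nu_i+\tau)-e^{c_{1m}}\\
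\text{(V)}&e^{\gamma\tau(\tau-1)/2}&e^{\gamma\tau}-e^{c_{1m}}
\end{array}
\end{equation}
For the tails, put $\varrho=\prod_i\varrho_i$, where
\[
\varrho_i(y)=\sup_{|y'-y|\le1/2}\max\bigl(1,|1+\epsilon_iy'/\delta_i|^{\epsilon_i}\bigr).
\]

\begin{lem}\label{tail}
For every $C_1>0$ there is $C$ such that, for large $N$,
\begin{align*}
\varrho(\theta\tau)|\fh(\theta\tau)|&\le Ce^{-3|\tau|/2}&&(\tau\in\ii\R),\\
1/\fh(\theta\eta_a)&\le Ce^{-C_1|\eta_a|}&&(1\le a\le N),\\
\varrho(\theta\eta_a)/\fh(\theta\eta_{a+1})&\le Ce^{-C_1|\eta_a|}&&(1\le a\le N-1).
\end{align*}
\end{lem}

\begin{proof}
Consider one factor, with $\delta=\delta_i\ge1$, and let $|y|\ge2$. For imaginary $y$, the product formula for the gamma function gives
\[
-2\log|\fh_i(y)|\ge\sum_{j\ge1}\log\Bigl(1+\frac{|y|^2}{(\delta+j)^2}\Bigr)\ge\sum_{j\ge|y|}\frac{|y|^2}{2(\delta+j)^2}\ge\frac{|y|^2}{2(\delta+|y|+1)}.
\]
On $(-\delta,\infty)$, the function $\log\Gamma_\delta$ vanishes at $0$ and $1$, and its second derivative at $x$ is at least $1/(\delta+x)$. Hence, for $\ell+y\in[1,N]$,
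\[
\log\fh_i(y)\ge\frac{y(y-1)}{2(\delta+|y|+1)}.
\]
If $y$ is imaginary or $\ell+y\in[1,N-1]$, then
\[
\log\varrho_i(y)\le C\,\frac{|y|\log|y|}{\delta+|y|}.
\]
Indeed, for $|y|\le\delta/2$ the left side is $O(|y|/\delta)$. For $|y|>\delta/2$ we have $\varrho_i(y)\le4|y|$; when $\epsilon_i=-1$ this uses $|\delta-y'|\ge1/2$.

It follows that there are absolute constants $C_0,c_0>0$ with this property: for $|y|\ge C_0$, each of $\varrho_i(y)|\fh_i(y)|$, $1/\fh_i(y)$ and $\varrho_i(y)/\fh_i(y+1)$ is at most $\exp(-c_0|y|^2/(\delta_i+|y|))$ on the range where it is needed. For $y=\theta\tau$,
\[
\sum_i\frac{|y|^2}{\delta_i+|y|}\ge\frac{\theta^2}{\sigma^2}\cdot\frac{|\tau|^2}{1+|\tau|\theta/\delta_*}.
\]
Outside (IV), $\theta^2/\sigma^2$ has a positive limit and $\theta/\delta_*\to0$, which gives the three bounds. In (IV) the factors $i>M_0$ contribute at most $1$, and Stirling's formula for the $M_0$ fixed gamma functions gives the bounds, as $\pi/2>3/2$. For $|y|\le C_0$ all three quantities are bounded, by \eqref{stir}.
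\end{proof}

\begin{lem}\label{bracket}
Let $P$ have degree at most two and bounded coefficients. For $\tau_1,\dots,\tau_n$ in $\ii\R\cup\{\eta_1,\dots,\eta_{N-1}\}$,
\[
|[P;\tau_1,\dots,\tau_n]|\le C\prod_{i=1}^n(1+|\tau_i|)^C\varrho(\theta\tau_i).
\]
\end{lem}

\begin{proof}
Let $r=\frac18(1+\max_i|\tau_i|)^{-1}$. We claim that $f$ is holomorphic on $|\tau-\tau_i|\le r$, and that there
\begin{equation}\label{fb}
|f(\tau)|\le C(1+|\tau_i|)\varrho(\theta\tau_i).
\end{equation}
If $\theta\le4(1+|\tau_i|)$, then $\theta r\le1/2$, and the claim follows from the definition of $\varrho$. Otherwise $\theta=\sigma$ and $|\sigma\tau|\le\sigma^2/4\le\delta_*/4$. Then $|\log(R(\ell+\sigma\tau)/R(\ell))|\le2|\tau|/\sigma\le1/2$, which again gives \eqref{fb}.

Choose $r'\in(0,r/n]$ at distance at least $r/n^3$ from all the numbers $|\tau_i-\tau_j|/|i-j|$, $i<j$. This is possible because the excluded intervals have total length less than $r/n$. For $|\xi|=r'$ the points $\tau_j+j\xi$ are separated by at least $r/n^3$. Bound $[P;\tau_1+\xi,\dots,\tau_n+n\xi]$ term by term on this circle, and apply the maximum principle in $\xi$.
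\end{proof}

We shall twice use the following \emph{division principle}. Let $F_N,G_N$ be holomorphic on a domain, and suppose that $G_N\to G\not\equiv0$ and that $G_NF_N$ converges, both locally uniformly. Then $F_N$ converges locally uniformly. To see this, take a small circle around a given point, in a complex line, on which $G\ne0$. Then apply the maximum principle to $F_N-F_{N'}$ on this circle and its small translates.

\begin{lem}\label{conv}
The polynomials and measures in \eqref{term} converge, and the terms that use the boundary term of an infinite endpoint tend to zero. Let $\Phi_\infty$ be the limiting expression, formed with $f_\infty$. Then $\kappa_N^{-1}\Theta^kD_{1,m}^{(N,k)}$ converges locally uniformly on $\C^k$. Where the $z_j$ remain distinct in the local coordinates, its limit is
\begin{equation}\label{abs}
-\mathcal L(\Phi_\infty)\lim_{N\to\infty}\tilde\Pi_k^{-2}e^{-(c_{1m}+\sum_jc_{jj})/\theta}.
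\end{equation}
The formal expansion of $\Phi_\infty$ is $O(t^{-2})$.
\end{lem}

\begin{proof}
By \eqref{table}, the densities of the $\mu_c$ converge locally uniformly. In (I)--(III), $\lambda_c$ is a Riemann sum for the measure $e^{c\tau-\tau^2/2}d\tau$ on $(A,B)$. In (IV) and (V), its atoms lie at integers and their masses converge. Lemma~\ref{tail} gives uniform exponential tails for all these measures, also after multiplication by $\varrho(\theta\tau)$. Hence $\int d\mu_c$ and $\tilde K(c)$ converge. The numerator of a boundary term converges by \eqref{table} if its endpoint is finite, and tends to zero by Lemma~\ref{tail} otherwise. So the polynomials $P$ converge.

By \eqref{fb}, the moments $\int\tau^jf\,d\chi$ converge too. The assertion on the formal expansion therefore passes from $\Phi_N$ to $\Phi_\infty$.

The division principle, with $G_N=\Delta(\tau_1,\dots,\tau_n)$, shows that the brackets converge locally uniformly. Lemmas~\ref{tail} and~\ref{bracket} make the tails of their integrals uniformly small. Thus $\mathcal L(\Phi_N)$ is holomorphic on $\Omega$ and tends to $\mathcal L(\Phi_\infty)$ locally uniformly.

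By Lemma~\ref{res}, the sum in \eqref{scaled} equals $\mathcal L(\Phi_N)$ for generic configurations. By Remark~\ref{reg}, $D_{1,m}^{(N,k)}$ extends holomorphically to $\Omega$. A holomorphic function on $\Omega$ is determined by its values where $\bar\zeta_j$ is the conjugate of $\zeta_j$. So \eqref{scaled}, written with $\mathcal L(\Phi_N)$, holds throughout $\Omega$. The division principle with $G_N=\tilde\Pi_k^2$ finishes the proof.
\end{proof}

It remains to evaluate $\mathcal L(\Phi_\infty)$. By continuity it is enough to do so on a dense set of configurations.

\subsection{Proof of Theorem~\ref{main} in the strongly and weakly non-unitary regimes}
Here $f_\infty(\tau)=\tau-c_{1m}$, so Lemma~\ref{res} gives $\mathcal L(\Phi_\infty)=\Phi_\infty(c_{1m})$. Moreover $S_\chi(c_{1m})=\int d\chi$. The limits of $\tilde\varpi_{ij}$ and $\tilde\Pi_k$ are $\varpi_{ij}$ and $\Pi_k$ formed from the $\zeta_j$, and $(t-A_N)(B_N-t)/\kappa_N\to q(t)$.

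We have $\int d\mu_c\to\varphi(c)$ and $E_c(\tau)\to\varphi(c-\tau)/\varphi(c)$. Therefore
\[
\Phi_\infty(c_{1m})=q(c_{1m})\prod_{j=1}^k(1+\varpi_{jj})\varphi(c_{jj})\,\det\Bigl[\frac{\mathcal H_{ij}}{\varphi(c_{ij})}\Bigr].
\]
Remove $\sqrt{2\pi}e^{\zeta_i^2/2}$ from row $i$ and $e^{\bar\zeta_j^2/2}$ from column $j$. Then \eqref{abs} becomes \eqref{limit}. \qed

\subsection{Proof of Theorem~\ref{main} at the singular origin}
Here $f_\infty$ is a nonconstant polynomial, and its zeros are simple for all but finitely many values of $e^{c_{1m}}$. Lemma~\ref{res} gives
\begin{equation}\label{back}
\mathcal L(\Phi_\infty)=\sum_{t:\,f_\infty(t)=0}\frac{\Phi_\infty(t)}{f_\infty'(t)}.
\end{equation}
The boundary term at $B_N$ disappears, and $(t-A_N)(B_N-t)/\kappa_N\to t+1=u$. By \eqref{table}, $\Phi_\infty$ is the rescaled form of the data in (IV), with $\ell=\theta=p=1$. Reversing the substitution that led to \eqref{scaled} gives the assertion. \qed

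\subsection{Proof of Theorem~\ref{main} in the critical regime}
Both boundary terms disappear, and every $P$ in $\Phi_\infty$ is constant. Each term contains a factor $S_{\mu_{c_{11}}}$. It also contains a factor $S_{\lambda_c}$ from the first row of the determinant, since $\tilde\varpi_{1j}=0$. Thus $n\ge2$.

Integrate \eqref{integrand}, with $f=f_\infty$, over large concentric squares whose horizontal sides pass midway between the zeros. On these squares $1/f_\infty$ is bounded, so the integrals tend to zero. Hence
\[
[1;\tau_1,\dots,\tau_n]=\sum_{t:\,f_\infty(t)=0}\frac1{f_\infty'(t)}\prod_{i=1}^n\frac{f_\infty(\tau_i)}{\tau_i-t}.
\]
At every zero $t$ we have $f_\infty'(t)=\gamma e^{c_{1m}}$ and
\[
\Bigl|\frac{f_\infty(\tau)}{\tau-t}\Bigr|\le C\,\frac{1+|e^{\gamma\tau}|}{1+|\tau-t|}.
\]
The zeros form an arithmetic progression and $n\ge2$. By the Cauchy--Schwarz inequality, the sum of the absolute values of the terms is at most $C\prod_i(1+|e^{\gamma\tau_i}|)$. This is integrable against the limiting measures, which have Gaussian tails. Fubini's theorem gives \eqref{back}, with absolute convergence. Finally, $\Phi_\infty$ is the rescaled form of the data in (V), with $\ell=0$ and $\theta=p=1$. \qed

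\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{K},
\[
\Theta^k\mathbf R_{N,k}=e^{-\sum_jc_{jj}/\theta}\prod_{j=1}^k\Bigl(\int d\mu_{c_{jj}}\Bigr)\det[\tilde K(c_{ij})].
\]
The limits found above show that this tends to $\mathfrak R$ locally uniformly. Divide the limit in Theorem~\ref{main} by it. In (I) with $k=1$ we have $\mathfrak D=\mathfrak R=1$ and $\kappa_N=\ell(N-\ell)/\sigma^2$.
\end{proof}

\section{Concluding remarks}\label{S6}
For the products \eqref{model}, the overlap-weighted correlation functions are determined by the moment ratio $R$, with one determinant for each root of $R(u)=s$. The following questions are not treated here.
\begin{enumerate}
\item Products containing truncated unitary factors also have a rational moment ratio. We expect \eqref{F} to hold for them, but our proof uses Gaussian triangular factors.
\item Regime (V) concerns the bulk. We have not evaluated the critical edge limit, nor the regime $\sigma\to0$.
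\item Our results concern the conditional mean of one overlap. It would be interesting to know whether the transfer matrices for a product of several overlaps also have common eigenvectors.
\end{enumerate}

\end{document}
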